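# The Optimal Error of a Differentially Private k-Anonymity Server

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note determines, with its leading constant, the smallest worst-case error of a differentially private k-anonymity server. At each of $T$ steps, such a server reports whether at least $k$ distinct users joined a group during the last $w$ steps. The whole sequence of reports must be $(\varepsilon,\delta)$-DP, and the error bound $A$ must hold with probability one. Write

$$D=\ln(1/\delta),\qquad W=\ln w,\qquad L=D+W,\qquad V=\ln\min\{k,w\},$$

$$\Phi(v)=2D+W+2\sqrt{Dv}.$$

Epasto, Graney, Mao, Munoz Medina, Pál and Sotakova [1] run AboveThreshold [2] with bounded noise. With truncated Laplace noise, their Theorem 4.2 gives $2\varepsilon A=8L+O(1)$ for one block of $w$ steps. Restarting after each block gives a server with $2\varepsilon A=16L+O(1)$.

We give a server that, for every horizon $T$, achieves

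$$2\varepsilon A\le\Phi(V)+O(\sqrt{L\ln L}).$$

Here $\Phi(V)<2.62L$. We prove a matching lower bound for all online algorithms when $\delta$ is polynomially small in $w$. The leading terms still match whenever $D/\ln L\to\infty$. In particular, an unlimited horizon costs no more than a single block, to first order.

We also show that the optimum is $\Phi(W)$ for algorithms that see only the window counts. For $k\le w^{1-\Omega(1)}$ and $\delta=w^{-\Theta(1)}$, our server therefore beats every version of AboveThreshold on these counts, whatever its noise or its analysis. It does so by using repeated joins, which do not raise the count. For $\delta=1/w$ and $k=w^\rho$ with $0<\rho\le1$, the comparison is as follows.

| Server | Limit of $2\varepsilon A/\ln w$ |
|---|---|
| Truncated Laplace noise with restarts [1] | $32$ |
| Exponential noise with restarts (see below) | $6+4\sqrt2\approx11.7$ |
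| Optimum using only window counts (this note) | $5$ |
| Optimum over all online algorithms (this note) | $3+2\sqrt\rho$ |

The closest upper bounds come from tuning AboveThreshold. Lyu, Su and Li [3] split its budget unevenly, and Ding et al. [4] and Durfee [5] use exponential noise. Combining these with a union bound and truncation gives leading term $(\sqrt D+\sqrt L)^2$ for one block and twice that for the server, which is the second row of the table. Our stopping rule generalizes Durfee's closed form for Gumbel noise [5]. Its exponential ramp at low counts follows Desfontaines et al. [6], who found the optimal rule for a single release.

Cohen, Lyu, Nelson, Sarlós and Stemmer [7] proved an $\Omega(\log w)$ lower bound for online threshold monitoring, so the logarithmic order in [1] cannot be lowered. Our lower bound builds on their nested intervals. For the related problem of generalized private testing, Chaturvedi, Henzinger and Upadhyay [8] prove an analogue of the bound $2D+W$ under pure DP, with a constant-factor gap in the exponents between it and their algorithm. One can also estimate all window counts with polylogarithmic error [9], but even prefix sums require error of order $\log^{3/2}w$ [10].

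Section 2 fixes the model. Section 3 presents the server, and Section 4 proves its privacy. Section 5 contains the lower bound and a numerical example.

## 2 Preliminaries

Steps are numbered $0,\dots,T-1$, and $w\ge2$ and $k\ge1$ are integers. A *block* is an interval $[iw,(i+1)w-1]$. In asymptotic statements, $\varepsilon>0$ is fixed, $0<\delta<1$, and $L$ is sufficiently large. Implicit constants may depend on $\varepsilon$, but never on $k$ or $T$.

### 2.1 Input datasets

A dataset $S$ is a finite set of joins $(u,t)$, where $u$ is a user and $t$ is a step. The *count* $c_t$ is the number of users with a join in $[t-w+1,t]$. As in [1], two datasets are *neighbors* if they have the form $S$ and $S'=S\cup\{(u,t_0)\}$. Primes mark quantities computed from $S'$.

**Observation 2.1.** *We have $c'_t-c_t\in\{0,1\}$, and $c'_t=c_t$ outside $[t_0,t_0+w-1]$.*

### 2.2 Algorithm Output

An algorithm outputs booleans $o_0,\dots,o_{T-1}$. It is *online* if, for each $t$, the law of $(o_0,\dots,o_t)$ depends only on the joins up to step $t$. It is *count-based* if that law depends only on $c_0,\dots,c_t$.

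**Definition 2.2.** *An algorithm has error $A$ if, on every dataset, with probability one, for all $t$:*

- *if $o_t=\mathit{false}$, then $c_t\le k+A$;*
- *if $o_t=\mathit{true}$, then $c_s\ge k-A$ for some step $s\in[t-w+1,t]$.*

Theorem 4.2 of [1] states the second condition with $s=t$. That holds for the first true output in a block, but the algorithm then repeats true even if the count falls to zero. The server of [1] does satisfy Definition 2.2, with the error quoted above. Always answering true has error $k$, so lower bounds must assume $A<k$.

### 2.3 Differential Privacy

An algorithm is $(\varepsilon,\delta)$-DP if $\Pr_{S_1}[\mathcal E]\le e^\varepsilon\Pr_{S_2}[\mathcal E]+\delta$ for all output events $\mathcal E$ and all neighbors $S_1,S_2$, in either order. Put $\bar\delta=\delta/(e^\varepsilon-1)$. By induction, datasets that differ in $h$ joins satisfy

$$\Pr_{S_1}[\mathcal E]+\bar\delta\le e^{\varepsilon h}\big(\Pr_{S_2}[\mathcal E]+\bar\delta\big).\tag{1}$$

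## 3 Above Threshold with Periodic Decay Algorithm

The server accumulates weights in a state $y$. It *fires* with a probability determined by the ratio of the new weight to $y$, and then answers true for $w$ steps. As a result, one join cannot influence both a firing and the tests that follow it. At block boundaries the state decays slightly instead of being reset.

The free parameters are an integer $A\ge0$, numbers $\alpha,\eta\in(0,1)$, and $\gamma\in(0,\zeta)$, where

$$G=2A+2,\quad \varepsilon_0=\frac{\varepsilon}{1+\eta},\quad \lambda=\alpha\varepsilon_0,\quad a=\frac{1-\alpha}{\alpha(1+\eta)},\quad \sigma=\eta\lambda,\quad \zeta=1-e^{-\sigma}.$$

We also set

$$\theta=1-\frac{\sigma}{W+\varepsilon_0G},\qquad K=\min\Big\{w,\ 1+W+\varepsilon_0G+\frac{\varepsilon_0(k+A)}{1-\theta}\Big\},\qquad \kappa=\Big(\frac\gamma w\Big)^{\alpha}\Big(\frac{\zeta-\gamma}{K}\Big)^{1-\alpha}.$$

Let $n(u,t)$ be the number of joins of $u$ before step $t$ in the block of $t$. The *level* and the *activity* of step $t$ are

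$$z_t=\min\big\{G,\max\{0,c_t-k+A+1\}\big\},\qquad J_t=\min\Big\{G,\sum_{u:(u,t)\in S}\theta^{\,n(u,t)}\Big\}.$$

The server keeps a number $R$, a smoothed measure of the time since the last activity. The weight of step $t$ is

$$x_t=\min\{\bar x_t,\nu_t\},\qquad \bar x_t=\kappa e^{\lambda z_t}\big(R^\alpha-(R-1)^\alpha\big),\qquad \nu_t=\frac\gamma w\big(e^{\varepsilon_0z_t}-1\big).\tag{2}$$

```
Algorithm 1: AboveThresholdWithPeriodicDecay
  Input: dataset S, integers T, w, k, and the parameters above
  Output: booleans o_0, ..., o_{T-1}

  y ← 1;  R ← 0;  next ← 0
  for t = 0 to T-1 do
      if t ≡ 0 (mod w) then  y ← y^(1-η);  R ← 0          (decay)
      if t < next then
          o_t ← true                                       (hold)
      else
          R ← 1 + exp(-ε_0 J_t) · R
          compute x_t by (2)
          toss a coin with Pr[heads] = (y / (y + x_t))^a
          if heads and c_t ≤ k + A then
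              o_t ← false;  y ← y + x_t                    (pass)
          else
              o_t ← true;  y ← 1;  R ← 0;  next ← t + w    (fire)
  end
```

The *count-based variant* uses $R=1$ in (2) at every step and takes $K=w$. Theorem 4.3 below gives explicit privacy conditions for both versions. It has the following consequence.

**Corollary 3.1.** *For every $k$ and $T$, the parameters can be chosen so that Algorithm 1 is $(\varepsilon,\delta)$-DP and has error $A$ with*

$$2\varepsilon A\le\Phi(V)+O(\sqrt{L\ln L}).$$

*The count-based variant achieves the same with $\Phi(W)$.*

*Proof.* Take

$$\eta=\frac1L,\qquad r=\sqrt{\frac{D+\ln L}{V+\ln L}},\qquad \alpha=\frac1{1+r},\qquad \gamma=\min\Big\{\frac\zeta2,\frac{\delta}{2ae^\varepsilon}\Big\}.$$

By Theorem 4.3, it suffices that $(1+1/\eta)(\kappa e^{\lambda G})^{-a}\le\delta e^{-\varepsilon}/2$. This is equivalent to

$$\varepsilon_0G\ \ge\ \ln\frac w\gamma+r\ln\frac K{\zeta-\gamma}+(1+\eta)\Big(1+\frac1r\Big)\ln\frac{2e^\varepsilon(1+1/\eta)}\delta.$$

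Both $r$ and $1/r$ are $O(\sqrt{L/\ln L})$, so $a$, $1/\sigma$ and $1/\zeta$ are at most $L^{O(1)}$. For all $G\le L^2$ we then have $\ln K\le V+O(\ln L)$, and the right side is at most

$$2D+W+rV+D/r+O\big((1+r+1/r)\ln L\big)\le\Phi(V)+O(\sqrt{L\ln L}).$$

Let $G$ be the least positive even integer for which $\varepsilon_0G$ exceeds this bound. Then $G=O(L)$, so indeed $G\le L^2$, and $2\varepsilon A\le\varepsilon G=\varepsilon_0G+O(1)$. For the variant, replace $V$ by $W$. □

## 4 Privacy of the Algorithm

A step is *active* if it is a pass or a firing. A *run* consists of the active steps from step $0$, or from the end of a hold, through the next firing or the end of the horizon. A *segment* is a nonempty intersection of a run with a block. The variable $R$ is zero on entering each segment.

Throughout this section, $S'=S\cup\{(u,t_0)\}$ and $I=[t_0,t_0+w-1]$. All statements cover both versions of the algorithm.

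### 4.1 The weights

One join can multiply an individual weight $\bar x_t$ by as much as $e^{\varepsilon_0}$. The key fact is that it multiplies the running total by at most $e^\lambda$.

**Lemma 4.1.** *Let $s\le t$ lie in one block, and compute weights for a segment starting at $s$. Put $X_t=\sum_{r=s}^tx_r$ and $\bar X_t=\sum_{r=s}^t\bar x_r$. Then:*

*(a) $\bar X_t\ge\kappa e^{\lambda z_t}$.*

*(b) $\bar X'_t\le e^\lambda\bar X_t$.*

*(c) $e^{-\sigma}x_t\le x'_t\le e^{\varepsilon_0}x_t+\gamma(e^{\varepsilon_0}-1)/w$, and $x'_t=x_t$ if $t\notin I$.*

*(d) If $c_r\le k+A$ for all $s\le r<t$, then $\bar X_t\le X_t+\zeta$.*

*Proof.* A user who is counted at step $r$ but not at $r-1$ joins at $r$ and has $n(u,r)=0$. The extra join in $S'$ raises each later $n(u,r)$ by at most one. Hence

$$z_r-z_{r-1}\le J_r,\qquad \theta J_r\le J'_r\le J_r+\mathbf 1[r=t_0].\tag{3}$$

Let $g_r=\sum_{i=s}^rJ_i$ and $Y_r=\sum_{i=s}^re^{\varepsilon_0g_i}$, with $Y_{s-1}=0$. The value of $R$ used at step $r$ is $R_r=Y_re^{-\varepsilon_0g_r}$, and $R_r-1=Y_{r-1}e^{-\varepsilon_0g_r}$. Thus

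$$\bar x_r=\rho_r(Y_r^\alpha-Y_{r-1}^\alpha),\qquad\text{where }\rho_r=\kappa e^{\lambda(z_r-g_r)}.$$

By (3), $\rho_r$ is nonincreasing. Summation by parts gives

$$\bar X_t=\rho_tY_t^\alpha+\sum_{r=s}^{t-1}(\rho_r-\rho_{r+1})Y_r^\alpha,\tag{4}$$

in which all coefficients are nonnegative.

(a) Keep the first term of (4) and use $Y_t\ge e^{\varepsilon_0g_t}$.

(b) Let $t_1=\max\{s,t_0\}$. For $r\ge s$, put $\hat J_r=J_r+\mathbf 1[r=t_1]$ and $\hat z_r=z_r+\mathbf 1[r\ge t_1]$. These dominate $J'_r$ and $z'_r$. Since $R^\alpha-(R-1)^\alpha$ decreases in $R$, each $\bar x_r$ is nondecreasing in the activities and the level. So $\bar X'_t$ is at most the total computed from $\hat J$ and $\hat z$. Passing from $(J,z)$ to $(\hat J,\hat z)$ leaves every $\rho_r$ unchanged and multiplies every $Y_r$ by at most $e^{\varepsilon_0}$. Now apply (4).

(c) Put $P=R_t-1=\sum_{i=s}^{t-1}e^{-\varepsilon_0(g_t-g_i)}$. We claim that

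$$e^{-\varepsilon_0}P\le P'\le e^\sigma P.$$

If $t=s$, then $P=P'=0$. Otherwise the lower bound follows from (3). For the upper bound, (3) and concavity give $P'\le w^{1-\theta}P^\theta$. Since $P\ge e^{-\varepsilon_0G}$, the definition of $\theta$ gives $(w/P)^{1-\theta}\le e^\sigma$, proving the claim.

Now use

$$R_t^\alpha-(R_t-1)^\alpha=\alpha\int_0^1(P+\omega)^{\alpha-1}\,d\omega$$

and $z'_t-z_t\in\{0,1\}$ to get $e^{-\sigma}\bar x_t\le\bar x'_t\le e^{\varepsilon_0}\bar x_t$. Also $\nu_t\le\nu'_t\le e^{\varepsilon_0}\nu_t+\gamma(e^{\varepsilon_0}-1)/w$. Taking minima proves the inequalities. If $t\notin I$, the extra join changes neither $c_t$ nor the activities up to $t$ in the block of $t$, so $x'_t=x_t$.

(d) We have $R^\alpha-(R-1)^\alpha\le R^{\alpha-1}$ for $R\ge1$. By the definition of $\kappa$,

$$\bar x_r\le\Big(\nu_r+\frac\gamma w\Big)^\alpha\Big(\frac{\zeta-\gamma}{KR_r}\Big)^{1-\alpha}\le\nu_r+\frac\gamma w+\frac{\zeta-\gamma}{KR_r}.$$

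It therefore suffices to show that $\sum_{r=s}^t1/R_r\le K$. The sum is at most $w$. For $r>s$ we also have

$$\frac1{R_r}\le\ln\frac{R_r}{R_r-1}=\varepsilon_0J_r+\ln\frac{R_r}{R_{r-1}},$$

so the sum is at most $1+W+\varepsilon_0\sum_{r=s+1}^tJ_r$. If $t>s$, at most $c_{t-1}\le k+A$ users join during $[s+1,t-1]$. Each contributes at most $1/(1-\theta)$ to the total activity there. Finally, $J_t\le G$.

In the count-based variant, $\bar x_r=\kappa e^{\lambda z_r}$. Then (a)–(c) are immediate, and the proof of (d) applies with $R_r=1$ and $K=w$. □

### 4.2 Overrides

An *override* is an active step at which the coin shows heads but $c_t>k+A$. Overrides may occur over a long horizon, but they are unlikely in any given window. Put

$$\beta=(1+1/\eta)(\kappa e^{\lambda G})^{-a}.$$

**Lemma 4.2.** *On any dataset, any fixed interval of at most $w$ steps contains an override with probability at most $\beta$.*

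*Proof.* At an active step with $c_t>k+A$ we have $z_t=G$. Parts (a) and (d) of Lemma 4.1 give

$$y+x_t\ge1+X_t\ge M,\qquad\text{where }M=\kappa e^{\lambda G}.$$

Consider $Z=y^a\ge1$. At an active step, $\Pr[\text{heads}]\,(y+x_t)^a=Z$, and firing sets $Z$ to one. So, conditionally on the past,

$$\mathbb E[Z_{\rm new}]\le Z+\Pr[\text{fire}]-M^a\Pr[\text{override}].\tag{5}$$

A hold leaves $Z$ unchanged. A decay replaces it by $Z^{1-\eta}\le(1-\eta)Z+\eta\le Z$.

Any $w$ consecutive steps contain at most one firing. Since $(1-\eta)(1/\eta+1)+\eta=1/\eta$, induction gives $\mathbb EZ\le1/\eta$ just after every decay. Hence $\mathbb EZ\le1+1/\eta$ at all times. Summing (5) over the interval yields

$$1\le(1+1/\eta)+1-M^a\,\mathbb E[\text{number of overrides}],$$

and the lemma follows. □

### 4.3 The privacy theorem

**Theorem 4.3.** *Let $\delta_1=a\gamma(e^{\varepsilon_0}-1)$. For every $\varepsilon>0$ and every $T$, Algorithm 1 is online, has error $A$, and is $\big(\varepsilon,\max\{\delta_1+\beta,\,e^\varepsilon\beta\}\big)$-DP.*

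*Proof.* The algorithm reads no future joins. It outputs false only when $c_t\le k+A$. If $c_t<k-A$, then $x_t=0$ and it cannot fire. Every true output comes at most $w-1$ steps after a firing. This proves the error bound.

*An intermediate process.* The output is determined by the set $F$ of firing steps. Let $\mathsf P$ and $\mathsf P'$ be its laws on $S$ and $S'$. Let $\tilde{\mathsf P}$ be its law when the weights are computed from $S'$ but the test $c_t\le k+A$ uses $S$. With shared randomness, this process agrees with the execution on $S'$ unless the latter has an override in $I$. By Lemma 4.2, $\tilde{\mathsf P}$ and $\mathsf P'$ are within total variation distance $\beta$. It remains to prove, for every event $\mathcal E$, that

$$e^{-\varepsilon}\,\mathsf P(\mathcal E)\le\tilde{\mathsf P}(\mathcal E)\le e^\varepsilon\,\mathsf P(\mathcal E)+\delta_1.\tag{6}$$

Fix a set $F$ whose elements are at least $w$ apart and whose passes all have $c_t\le k+A$. Other sets have probability zero under both laws. The set $F$ determines the runs, the segments, and the states $y$ and $y'$ of the two processes. Each of $\mathsf P(F)$ and $\tilde{\mathsf P}(F)$ is a product with one factor per active step.

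Steps in different runs are at least $w$ apart, so at most one run meets $I$. Every run starts with state one. By Lemma 4.1(c), the factors from all other runs agree. If no run meets $I$, the two probabilities are equal. Otherwise consider that run, and number its segments $1,2,\dots$ starting from the first that meets $I$. Only segments 1 and 2 can meet $I$.

*The states.* Let $d=\ln(y'/y)$. We claim that $-\sigma\le d\le\lambda$ throughout the run. At the start of segment 1, $d=0$. Suppose a segment starts with states $y,y'$ for which $-\sigma\le d\le\lambda-\sigma$. Lemma 4.1(c) preserves the lower bound during the segment. By parts (b) and (d), and because $y\ge1$,

$$y'+X'_t\le e^{\lambda-\sigma}y+e^\lambda(X_t+\zeta)\le e^\lambda(y+X_t).$$

So $d\le\lambda$ during the segment. The next decay multiplies $d$ by $1-\eta$, which returns it to $[-\sigma,\lambda-\sigma]$. The claim follows by induction.

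*The passes.* Let $Q$ and $Q'$ be the products of the pass probabilities in the run. Then $\ln(Q/Q')=a\Gamma$, where $\Gamma$ is the sum of the changes in $d$ caused by passes.

If there is no pass after segment 1, then $\Gamma$ is a value of $d$. Otherwise let $d_1$ and $d_2$ be the values of $d$ just after the last passes of segments 1 and 2. These two segments contribute

$$d_1+d_2-(1-\eta)d_1=\eta d_1+d_2.$$

Later weights agree, so every later pass or decay moves $d$ toward zero without crossing it. The later contributions to $\Gamma$ thus sum to a number between $0$ and $-d_2$. In all cases, $-(1+\eta)\sigma\le\Gamma\le(1+\eta)\lambda$. Since $a(1+\eta)=1/\alpha-1$,

$$e^{\lambda-\varepsilon_0}\le Q'/Q\le e^{\eta\varepsilon_0-\sigma}.\tag{7}$$

*The firing.* If the run has no firing, or fires at a step with $c_t>k+A$, there is no further factor to compare. Otherwise it fires at a step $t$ with factor $\phi(v)$, where $v=x_t/y$ and $\phi(v)=1-(1+v)^{-a}$. Lemma 4.1(c), the bounds on $d$, and $y'\ge1$ give

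$$e^{-\sigma-\lambda}v\le v'\le e^{\varepsilon_0+\sigma}v+\mathbf 1[t\in I]\,\frac{\delta_1}{aw}.$$

The function $\phi$ is increasing, concave and $a$-Lipschitz, with $\phi(0)=0$. Hence

$$e^{-\sigma-\lambda}\phi(v)\le\phi(v')\le e^{\varepsilon_0+\sigma}\phi(v)+\mathbf 1[t\in I]\,\frac{\delta_1}w.\tag{8}$$

Combine (7) and (8), using $\varepsilon_0+\sigma\le(1+\eta)\varepsilon_0=\varepsilon$. In every case,

$$e^{-\varepsilon}\,\mathsf P(F)\le\tilde{\mathsf P}(F)\le e^\varepsilon\,\mathsf P(F)+\frac{\delta_1}w\sum_{t\in F\cap I}\pi_t(F),$$

where $\pi_t(F)$ is the product defining $\tilde{\mathsf P}(F)$ with the factor at $t$ omitted. For fixed $t$, the products over steps after $t$ sum to one over all continuations. So $\sum_{F\ni t}\pi_t(F)$ is the probability under $\tilde{\mathsf P}$ that $t$ is active, which is at most one. Summing over $F\in\mathcal E$ proves (6). □

## 5 Bounds on the accuracy

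We now show that both bounds in Corollary 3.1 are optimal.

**Theorem 5.1.** *Let $T\ge2w$, and consider an online $(\varepsilon,\delta)$-DP algorithm with error $A<k$. Put $v=W$ if it is count-based, and $v=V$ otherwise.*

*(i) If $\delta\le w^{-c}$ for a fixed $c>0$, then $2\varepsilon A\ge\Phi(v)-O(\sqrt{L\ln L})$, where the constant may depend on $c$.*

*(ii) If $L\to\infty$ and $D/\ln L\to\infty$, then $2\varepsilon A\ge(1-o(1))\Phi(v)$.*

Let $\tau$ be the first step with output true, or $\infty$ if there is none. Put $\ell=\lceil k-A\rceil-1\ge0$. A *position* is a dataset $S$ together with a nonempty interval $I\subseteq[w,2w-1]$. Its *height* is $\min_{t\in I}c_t-\ell$, and its *survival* is $\Pr_S[\tau>\max I]$. By Definition 2.2, a position with positive survival has height at most $2A+1$.

A *background* is a dataset with $c_t\le\ell$ for $t<w$ and $c_t=\ell$ on $[w,2w-1]$. An example is $\ell$ users joining at step $w$. On a background, $\Pr[\tau<2w]=0$. Add $h_0=\lfloor\varepsilon^{-1}\ln(1/(2\bar\delta))\rfloor$ new users at step $w$, and take $I=[w,2w-1]$. By (1), this *initial position* has survival at least $1/2$. Its height is $h_0=D/\varepsilon-O(1)$.

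### 5.1 Adding users

The first lemma is a many-way version of the halving argument in [7].

**Lemma 5.2.** *Let $h\ge1$ be an integer. If a position $(S,I)$ has height at least $m$ and survival at least $p\ge4Le^{\varepsilon h}\bar\delta$, then*

$$2\varepsilon A\ge\varepsilon m+\ln(p/\bar\delta)+\ln|I|-O\Big(h+\frac{L\ln L}h\Big).$$

*Proof.* Let $r=\lceil8L^2e^{\varepsilon h}\rceil$ and $n=\lfloor\ln|I|/\ln r\rfloor\le L$. Shorten $I$ to its first $r^n$ steps. We perform $n$ rounds, each raising the height by $h$, and keep the survival after round $i$ at least $p_i=p(1-i/(2L))$.

In round $i+1$, cut the current interval into $r$ equal parts $I'$. The ratios $\Pr[\tau>\max I']/\Pr[\tau\ge\min I']$ have product at least $p_i\ge\bar\delta\ge e^{-2L}$. Some part therefore has

$$\Pr[\tau\in I']\le2Lq/r,\qquad\text{where }q=\Pr[\tau\ge\min I']\ge p_i.$$

Add $h$ new users at $\min I'$ and continue with $I'$. The algorithm is online, so $q$ does not change. By (1), the new survival is at least

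$$q-e^{\varepsilon h}\Big(\frac{2Lq}r+\bar\delta\Big)\ge\Big(1-\frac1{4L}\Big)p_i-\frac p{4L}\ge p_{i+1}.$$

After $n$ rounds the survival is at least $p/2$. Add $h'=\lfloor\varepsilon^{-1}\ln(p/(2\bar\delta))\rfloor$ more users at the start of the final interval. By (1), the survival stays positive, so $m+nh+h'\le2A+1$. The lemma follows because $\ln r=\varepsilon h+O(\ln L)$. □

### 5.2 Delaying users

Lemma 5.2 accounts for $2D+W$. To obtain the remaining term, we add users and then, depending on the algorithm's output distribution, either keep them or delay their arrival. A delay costs only one deletion if a later join is already present. Such joins must be planted in the background beforehand, and the room for them is limited by $k$.

*Proof of Theorem 5.1.* (i) Here $D=\Omega(L)$, and we may assume $A\le L^2$. Put $E=3\sqrt{L\ln L}$ and $h_*=\lfloor E/(3\varepsilon)\rfloor$. Lemma 5.2, applied to an initial position with $h=h_*$, gives $2\varepsilon A\ge2D+W-O(E)$. This suffices if $v\le5\ln L$, so assume $v>5\ln L$.

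The construction below uses a finite set of user names. Apply a uniformly random permutation of this set before running the algorithm. This preserves all hypotheses and makes the output law invariant under renaming.

*A tree of intervals.* Let $B=\lceil L\rceil$, $b=\ln B$ and $\Delta(i)=i(i+1)/2$. Let $i_0,j_0$ be the largest integers with

$$b\Delta(i_0)\le D-2E,\qquad b\Delta(j_0)\le v-3\ln L.$$

Both are positive. Their sum $N$ satisfies $bN\le2\sqrt{bL}\le E$ and $2(N+1)\le B$. Define

$$p_*=e^E\bar\delta,\qquad p(i,j)=p_*(i+j+1)B^{\Delta(i)},$$

$$n_*=\big\lfloor w/B^{\Delta(j_0)+1}\big\rfloor\ge1,\qquad \operatorname{len}(i,j)=n_*(i+j+1)B^{\Delta(j)}.$$

Then $p(i_0,j_0)\le1/2$ and $\operatorname{len}(i_0,j_0)\le w$.

A node with label $(i,j)$ is an interval of length $\operatorname{len}(i,j)$. The root has label $(i_0,j_0)$ and starts at step $w$. A node is a leaf if $ij=0$. Any other node $I$ has the following children:

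- one *early child*, with label $(i-1,j)$, which is a prefix of $I$;
- $B^{j-1}$ disjoint *late children*, with label $(i,j-1)$, in the remaining $n_*B^{\Delta(j)}$ steps of $I$.

The late children fit because their total length is $n_*B^{\Delta(j)}(i+j)/B$. Put $h_I=\lfloor(i+j-2)b/\varepsilon\rfloor$. The tree does not depend on the algorithm.

*The background.* For a count-based algorithm, use any background. Otherwise, for each late child $I'$ of each node $I$, create:

- $h_I$ *decoys* of $I'$, who join at $\min I$ and again at $\min I'$;
- $h_I$ other users, who join only at $\min I-w$.

A user of the second kind leaves the count exactly when a decoy enters it. Each such pair contributes one to the count on $[w,2w-1]$, and at most one earlier.

A late child is determined by the late moves on its path from the root. A late move from a label $(i,j)$ is specified by $i$ and a choice of child, which gives at most $i_0B^{j-1}\le B^j$ possibilities for each $j$. There are therefore at most $j_0B^{\Delta(j_0)}$ late children, and at most $L^2B^{\Delta(j_0)}\le k/L$ decoys. Since $k>L^5$ and $A\le L^2$, this is at most $\ell$. Adding users at step $w$ to bring the count to $\ell$ completes the background.

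*The descent.* Start at the root with the dataset of the initial position. At a node with label $(i,j)$, we maintain that the survival is at least $p(i,j)$ and that the decoys of all proper descendants are untouched. We show how to move from an internal node $I$, with dataset $S$, to a child while raising the height by $h_I$.

Form $S_1$ by adding $h_I$ new users at $\min I$. If the early child has survival at least $p(i-1,j)$ on $S_1$, move there. Otherwise some late child $I'$ satisfies

$$\Pr_{S_1}[\tau\in I']\le p(i-1,j)/B^{j-1}.\tag{9}$$

Form $S_2$ from $S_1$ by deleting the first joins of the $h_I$ decoys of $I'$. In the count-based case, first give the new users a second join at $\min I'$, and let them serve as the decoys. This changes no count before step $2w$, so (9) still holds.

On $I'$, the counts of $S_2$ equal those of $S_1$, so the height has risen by at least $h_I$. Before $\min I'$, the dataset $S_2$ equals $S$ up to renaming. Thus $\Pr_{S_2}[\tau\ge\min I']\ge p(i,j)$. By (1) and (9),

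$$\Pr_{S_2}[\tau\in I']\le B^{i+j-2}\Big(\frac{p(i-1,j)}{B^{j-1}}+\bar\delta\Big)\le\frac{i+j}B\,p_*B^{\Delta(i)}+\frac{p_*}2\le p_*B^{\Delta(i)}.$$

The survival of $(S_2,I')$ is therefore at least $p(i,j)-p_*B^{\Delta(i)}=p(i,j-1)$, as required.

*The total height.* The descent ends at a leaf $(i,j)$. Each move lowers the sum of the label by one, so the final height $m$ satisfies

$$\varepsilon m\ge\varepsilon h_0+\sum_{l=i+j+1}^N\big((l-2)b-\varepsilon\big)\ge D+b\Delta(N)-b\Delta(i+j)-O(E).$$

At the leaf we also have

$$\ln\frac{p(i,j)}{\bar\delta}\ge b\Delta(i),\qquad \ln\operatorname{len}(i,j)\ge W-b\Delta(j_0)+b\Delta(j)-O(b).$$

Since $ij=0$, we have $\Delta(i+j)=\Delta(i)+\Delta(j)$. Lemma 5.2 applies with $h=h_*$ because $p(i,j)\ge e^E\bar\delta$. It gives

$$2\varepsilon A\ge D+W+b\big(\Delta(N)-\Delta(j_0)\big)-O(E)=D+W+b\Delta(i_0)+b\,i_0j_0-O(E).$$

The maximality of $i_0$ and $j_0$, together with $D=\Omega(L)$, implies

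$$b\Delta(i_0)\ge D-O(E),\qquad i_0\sqrt b\ge\sqrt{2D}-O(\sqrt{\ln L}),\qquad j_0\sqrt b\ge\sqrt{2v}-O(\sqrt{\ln L}).$$

Hence $b\,i_0j_0\ge2\sqrt{Dv}-O(E)$, which proves (i).

(ii) By passing to subsequences, we may assume that $D/W$ is bounded away from zero or tends to zero. The first case follows from (i). In the second, $\Phi(v)=(1+o(1))W$. Apply Lemma 5.2 to an initial position with $h=\lfloor D/(2\varepsilon)\rfloor$. Because $D/\ln L\to\infty$, its hypothesis holds and its error term is $o(L)$. □

The proof uses only the first true output within one block. So the bound also applies to any replacement for the single AboveThreshold instance in Theorem 4.2 of [1].

### 5.3 A sample parameter setting

Take $w=168$, $k=50$, $\varepsilon=3$ and $\delta=10^{-5}$, as in [1]. Corollaries 3.1 and 4.4 of [1] give worst-case error

$$\frac83\ln\Big(1+\frac{338(e^{3/4}-1)}{10^{-5}}\Big)\approx46.5.$$

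Section 5 of [1] lists $A=25$ for this setting, and reports 99% bounds of 15 for false positives and 8 for false negatives.

In Theorem 4.3, choose $A=10$, $\alpha=0.4$, $\eta=0.05$ and $\gamma=4\cdot10^{-7}$. Then $K=168$, $a=10/7$ and $\ln(\kappa e^{\lambda G})>12.39$. This gives $\delta_1<9.4\cdot10^{-6}$ and $\beta<4.4\cdot10^{-7}$, so both $\delta_1+\beta$ and $e^3\beta$ are below $10^{-5}$. The server has error 10 with probability one, for every horizon. Since $K=w$ here, the count-based variant has the same guarantee.

**Caveats.** In [1], the step that justifies a true output lies in the current block. Here it may lie in the previous block, although its maximum age, $w-1$ steps, is the same. The improvement from $\Phi(W)$ to $\Phi(V)$ requires a join counter for each user in the current block, which the aggregated input of [1] does not record. As in [1], privacy protects a single join in a dataset fixed in advance, and we assume exact counts and exact sampling.
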